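# Graph Signal Compression on Cycles: Non-Uniform Sampling Recovers up to Half of the High-Resolution Coding Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited graph signal can be compressed by applying one graph filter, keeping some of the nodes, and dividing a bit budget among them. On a cycle, symmetry suggests that the best such system is classical pulse-code modulation (PCM), with a half-whitening filter, equispaced samples, and identical quantizers. We show that this is false in general. We consider stationary Gaussian signals, filters that are functions of the Laplacian, the additive noise model of quantization, linear recovery, and the limit of a large bit budget. Non-uniform sampling and non-identical quantizers are useless separately, yet together they can reduce the distortion by an unbounded factor. For every cycle and every spectrum, the reduction in decibels is at most half of the gain of unconstrained transform coding over PCM, and the constant one half is sharp. On long cycles, explicit sampling patterns are within a factor of two of optimal for all two-level low-pass spectra. For general low-pass spectra they are optimal up to a factor depending only on the bandwidth. On an arbitrary connected graph, when the lowest frequency dominates an otherwise flat spectrum, the recovered fraction of the gain is determined by the size of the smallest signed graphical design.

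## I. Introduction

Storing or transmitting a graph signal requires both sampling and quantization. Li, Shlezinger, Zhang, Wang, and Eldar [1] designed these operations jointly, building on task-based quantization [2] and extending the allocation of bits to a sampling set [3]. In their constrained architecture, the signal passes through a single frequency-domain graph filter, some nodes are selected, and each selected node has its own quantizer resolution. The design problem is non-convex, and [1] addresses it by alternating optimization.

On a cycle, graph filters are time-invariant filters, and this architecture contains PCM with pre- and post-filtering. At high resolution, the best pre-filter for PCM is the half-whitening filter. Its distortion is proportional to the squared arithmetic mean of the amplitude spectrum [4], [5]. Unconstrained transform coding replaces the arithmetic mean by the geometric mean [6]. The architecture of [1] lies between the two, and we ask where. All nodes of a cycle look alike, and all filtered samples have the same variance, so it is not apparent that choosing nodes and resolutions can help at all.

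The closest earlier observation is due to Maymon and Oppenheim [7]. They found that unequal quantizer steps combined with non-uniform timing can improve oversampled interleaved converters. Their gain comes from the redundancy of the samples and does not exploit the signal spectrum. Pre-filters and non-uniform sampling points for periodic signals were optimized in [8] under additive noise, without bit allocation. The limits of sampling followed by vector quantization were found in [9], where they are attained with filter banks and compared with uniform PCM. We are not aware of an earlier characterization of what one filter, free sampling positions, and free bit allocation achieve together.

In this work, we study this question in the additive noise model of [1], with linear recovery and a large bit budget. We first prove that on a cycle no design recovers more than half of the gap, in decibels, between PCM and transform coding. The proof gives a water-filling lower bound, which also shows that PCM is exactly optimal when no amplitude is below half of the mean amplitude.

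We then construct sampling patterns which beat PCM on long cycles without oversampling. For two-level low-pass spectra they meet the water-filling bound within a factor of two, for every bandwidth. For sufficiently steep power laws they approach the fraction one half as the bandwidth grows. A second lower bound shows that they attain the optimal exponent for every low-pass spectrum as its dynamic range grows. Finally, for spectra with one dominant frequency, we extend the analysis to all connected graphs through graphical designs [10], [11].

Section II sets up the model. Section III treats cycles, and Section IV treats general graphs. A worked example appears in Section V, and Section VI concludes. Proofs are collected in the Appendix.

We write $\mathrm{AM}(\cdot)$ and $\mathrm{GM}(\cdot)$ for the arithmetic and geometric means of the entries of a vector. Products of vectors and the maximum $\vee$ are entrywise. Logarithms are natural, and $j=\sqrt{-1}$. The binary entropy is $H(\nu)$, and
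$$\mathrm{KL}(\nu\|b)=\nu\log\frac{\nu}{b}+(1-\nu)\log\frac{1-\nu}{1-b}.$$

## II. System Model

We describe the signals in Subsection II-A and the compression system in Subsection II-B, both following [1]. Subsection II-C states the problem.

### A. Stationary Bandlimited Graph Signals

Consider a connected undirected graph with $N$ nodes and positive edge weights. Its normalized Laplacian $\mathbf L$ has eigenvalues $\mu_1<\mu_2\le\dots\le\mu_N$ and orthonormal eigenvector matrix $\mathbf U$. Fix $2\le K<N$ with $\mu_K<\mu_{K+1}$, and let $\mathbf U_K$ consist of the first $K$ columns of $\mathbf U$. The observed signal is
$$\mathbf x=\mathbf U_K\mathbf c+\mathbf w .$$
The entries $c_k\sim\mathcal N(0,\sigma_k^2)$ are independent with $\sigma_k>0$, and $\mathbf w$ is independent white Gaussian noise of variance $\sigma^2\ge0$. We assume stationarity, that is, $\sigma_k=\sigma_l$ whenever $\mu_k=\mu_l$.

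The estimate $\tilde{\mathbf c}=\mathbb E\{\mathbf c\mid\mathbf x\}$ has independent entries with standard deviations
$$\lambda_k=\sigma_k^2\big/\sqrt{\sigma_k^2+\sigma^2}.$$
We call $\lambda$ the *amplitude spectrum*.

### B. Filtering, Sampling, and Quantization

**Definition 1 (Compression system).** A system with a budget of $\log_2M$ bits consists of a real graph filter $F(\mathbf L)$, a set of nodes $\mathcal S$ of any size, positive integers $\{M_i\}_{i\in\mathcal S}$ with $\prod_iM_i\le M$, and a recovery matrix $\boldsymbol\Phi$. The sample $y_i=(F(\mathbf L)\mathbf x)_i$ is quantized with $M_i$ levels.

The filter is a function of $\mathbf L$, as is every polynomial filter. As in [1], we model the quantizers as dithered and non-overloaded, with support equal to $\eta$ standard deviations of their input. Their outputs are then $y_i+e_i$, where the errors are uncorrelated with $\mathbf x$ and with each other, and
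$$\mathbb E\{e_i^2\}=\frac{\mathbb E\{y_i^2\}}{\rho M_i^2},\qquad \rho=\frac{3}{2\eta^2}.$$

### C. Problem Formulation

The distortion is the mean-squared error in excess of that of $\tilde{\mathbf c}$. Its optimal value over all systems in Definition 1 is
$$D(M)=\inf\ \mathbb E\{\|\tilde{\mathbf c}-\boldsymbol\Phi(\mathbf y+\mathbf e)\|^2\}.\tag{P1}$$

Call $(\mathcal S,p)$ *admissible* if $\mathcal S$ indexes $K$ independent rows of $\mathbf U_K$, and $p\in(0,\infty)^K$ is constant on eigenspaces. Here $p_k$ is the power of the filter output at frequency $k$. Let $\phi_i$, $i\in\mathcal S$, be the columns of the inverse of the selected $K\times K$ submatrix. The *cost* of node $i$ is
$$\omega_i=\Big(\sum_{k}p_kU_{ik}^2\Big)\Big(\sum_k\frac{\lambda_k^2}{p_k}\,\phi_i(k)^2\Big).\tag{1}$$

**Lemma 1.** The optimal distortion satisfies
$$\lim_{M\to\infty}\frac{\rho M^{2/K}}{K}D(M)=\kappa:=\inf_{(\mathcal S,p)\text{ admissible}}\mathrm{GM}(\omega).\tag{P2}$$
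An admissible pair attains $\mathrm{GM}(\omega)$ in this limit with $M_i=\lfloor M^{1/K}\sqrt{\omega_i/\mathrm{GM}(\omega)}\rfloor$.

*Proof:* See Appendix A.

The following benchmarks are classical [2], [4], [6].

**Lemma 2.** If the filter may be any matrix, the limit in (P2) equals $\mathrm{GM}(\lambda)^2$. If all quantizers must be identical, the corresponding lower limit is at least $\mathrm{AM}(\lambda)^2$, even when the filter may be any matrix.

*Proof:* See Appendix A.

**Definition 2 (Recovered fraction).** For a non-constant spectrum, the fraction of the coding gain recovered by the graph filter architecture is
$$f=\frac{\log\big(\mathrm{AM}(\lambda)^2/\kappa\big)}{\log\big(\mathrm{AM}(\lambda)^2/\mathrm{GM}(\lambda)^2\big)}.$$

## III. Joint Sampling and Quantization on Cycle Graphs

Subsection III-A rewrites (P2) as an interpolation problem. We bound its value from below in Subsection III-B and from above in Subsection III-C. Subsection III-D determines its order for low-pass spectra.

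### A. Equivalent Interpolation Problem

On the cycle with $N$ nodes, $K=2m+1$. We index the frequencies by $k=-m,\dots,m$, so that $\lambda_{-k}=\lambda_k$ and $p_{-k}=p_k$. The nodes are identified with the $N$th roots of unity.

Any $K$ distinct points $z_i$ of the unit circle have Lagrange polynomials $\ell_i(z)=\sum_{|k|\le m}\ell_{ik}z^k$, defined by $\ell_i(z_{i'})=\delta_{ii'}$. The first factor in (1) equals $\sum_kp_k/N$. The squared norm of $\phi_i$ on each eigenspace is $N$ times that of $(\ell_{ik})_k$. Hence
$$\omega_i=\Big(\sum_kp_k\Big)\Big(\sum_k\frac{\lambda_k^2}{p_k}|\ell_{ik}|^2\Big).\tag{2}$$

Write $\kappa_N$ for the value of (P2). Write $\kappa_\infty$ for the infimum of $\mathrm{GM}(\omega)$ when the points may lie anywhere on the circle. Then $\kappa_N\ge\kappa_\infty$. Since (2) is continuous in the points, $\kappa_N\to\kappa_\infty$ as $N\to\infty$ with $\lambda$ fixed. Statements about *long cycles* refer to this limit, and $f_\infty$ is the corresponding fraction.

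For $K$ equispaced points, $|\ell_{ik}|=1/K$ and all costs coincide. By the Cauchy–Schwarz inequality their minimum is $\mathrm{AM}(\lambda)^2$, attained by the half-whitening filter $p=\lambda$. Thus bit allocation does not improve on PCM when the $K$ samples are equispaced. By Lemma 2, moving the samples does not improve on it when the quantizers are identical.

### B. Lower Bound on the Distortion

**Theorem 1.** Let $\tau>0$ be the unique solution of $\mathrm{AM}(\lambda\vee\tau)=2\tau$. For every cycle with $N>K$ nodes and every amplitude spectrum,
$$\kappa_N\ \ge\ \kappa_{\rm wf}:=4\tau^2\,\frac{\mathrm{GM}(\lambda)}{\mathrm{GM}(\lambda\vee\tau)}\ \ge\ \mathrm{AM}(\lambda)\,\mathrm{GM}(\lambda).\tag{3}$$
In particular, $f\le1/2$ for every non-constant spectrum.

*Proof:* See Appendix B.

Thus the graph filter constraint multiplies the high-resolution distortion on a cycle by at least $\mathrm{AM}(\lambda)/\mathrm{GM}(\lambda)$. When all amplitudes are at least $\mathrm{AM}(\lambda)/2$, we have $\tau=\mathrm{AM}(\lambda)/2$, and (3) solves the problem exactly.

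**Corollary 1.** If $\min_k\lambda_k\ge\mathrm{AM}(\lambda)/2$ and $K$ divides $N$, then $\kappa_N=\kappa_\infty=\mathrm{AM}(\lambda)^2$. PCM is then optimal at high resolution.

### C. Sampling Set and Filter Design

Fix $1\le q\le m$. Call the frequencies $|k|\le m-q$ *inner* and the other $2q$ frequencies *outer*. Taking $K-q$ equispaced samples leaves the inner band free of aliasing. The other $q$ samples are then needed only for the outer band, and they can be quantized coarsely when that band is weak.

We use a continuous version of this idea. For $0\le\varepsilon<1$ and $|\zeta|=1$, take as sampling points the $K$ solutions of
$$z^{K-q}(z^q-\varepsilon)=\zeta\,(1-\varepsilon z^q).\tag{4}$$
They are equispaced when $\varepsilon=0$. As $\varepsilon\to1$, they tend to the union of two uniform patterns with $q$ and $K-q$ points. Such sets are known from quadrature on the circle, as zeros of para-orthogonal polynomials [12].

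**Theorem 2.** For any amplitude spectrum and $1\le q\le m$, let
$$\nu=\frac qK,\qquad b=\frac{\sum_{|k|>m-q}\lambda_k}{\sum_k\lambda_k}.$$

(a) If $b\le\nu$, then
$$\kappa_\infty\le \mathrm{AM}(\lambda)^2\exp\big(H(\nu)-2\,\mathrm{KL}(\nu\|b)\big).\tag{5}$$

(b) If $b(1-b)<2\nu(\nu-b)$, then $\kappa_\infty<\mathrm{AM}(\lambda)^2$.

Both bounds are achieved by a pattern (4), with $p_k$ proportional to $\lambda_k$ on each of the two bands.

*Proof:* See Appendix C.

For example, let the inner band occupy a small part of the bandwidth, so that $\nu$ is close to $1/2$. Part (b) shows that PCM is suboptimal once that band carries more than about $1/\sqrt2$ of the total amplitude. Part (a) shows that Theorem 1 is sharp, in two senses.

**Corollary 2.**

(a) Suppose that $\lambda_k$ equals $\lambda_{\rm in}$ on the inner band and $\lambda_{\rm out}<\lambda_{\rm in}$ on the outer band. Then, for all $K$ and $q$,
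$$\kappa_{\rm wf}\le\kappa_\infty\le2\kappa_{\rm wf},\qquad \kappa_\infty\le8\,\mathrm{AM}(\lambda)\mathrm{GM}(\lambda).$$

(b) If $\lambda_k=(1+|k|)^{-\gamma}$ with fixed $\gamma\ge1$, then $f_\infty\to1/2$ as $K\to\infty$.

*Proof:* See Appendix D.

### D. General Low-Pass Spectra

Call the spectrum *low-pass* if $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_m$. When it has many levels, one might hope to nest several patterns and give each its own resolution. The next result shows that no design improves on the best split into two bands, except by a factor depending only on $K$.

**Theorem 3.** For a low-pass spectrum, let
$$\Theta=\min_{0\le q\le m}\ \lambda_0^{2(1-q/K)}\,\lambda_{m-q+1}^{2q/K},$$
where the term $q=0$ is $\lambda_0^2$. Then
$$8^{-m}K^{-2}\,\Theta\ \le\ \kappa_\infty\ \le\ 8\,\Theta .$$

*Proof:* See Appendix E.

**Corollary 3.** Fix $0=\alpha_0\le\alpha_1\le\dots\le\alpha_m$ with $\alpha_m>0$, and let $\lambda_k=e^{-t\alpha_{|k|}}$. Then
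$$\lim_{t\to\infty}f_\infty=\frac12\cdot\frac{\max_{1\le q\le m}\,q\,\alpha_{m-q+1}}{\alpha_1+\dots+\alpha_m}.\tag{6}$$

*Proof:* We have $\log\mathrm{AM}(\lambda)=O(1)$ and $\log\mathrm{GM}(\lambda)=-\frac{2t}{K}\sum_{k=1}^m\alpha_k$. Theorem 3 gives $\log\kappa_\infty=-\frac{2t}{K}\max_qq\,\alpha_{m-q+1}+O(1)$. Substitute these in Definition 2. ∎

Formula (6) has a geometric reading. Transform coding gains the area under the attenuation curve $\alpha$, while one graph filter gains half of the largest rectangle under that curve. The limit equals $1/2$ exactly for two-level spectra. For exponential decay, $\alpha_k=k$, it equals
$$\frac{\lfloor(m+1)^2/4\rfloor}{m(m+1)},$$
which tends to $1/4$ as $m$ grows.

## IV. Compression on General Graphs with a Dominant Frequency

Subsection IV-A identifies the graph parameter behind the fraction one half. Subsection IV-B discusses the scope of the results.

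### A. Graphical Designs

A *signed graphical design* is a vector $\mathbf a\in\mathbb R^N$ with $\mathbf U_K^T\mathbf a=(1,0,\dots,0)^T$. It is a quadrature rule which extracts the lowest frequency of every bandlimited signal [10], [11]. Let $d$ be the smallest number of non-zero entries of such a vector.

**Proposition 1.** Fix a graph and a bandwidth as in Subsection II-A, and let $\lambda=(t,1,\dots,1)$. As $t\to\infty$, the ratio $\kappa/t^{2d/K}$ stays between two positive constants. Consequently,
$$f\longrightarrow\frac{K-d}{K-1}.$$

*Proof:* See Appendix F.

Three examples show the range of this limit.

* *Cycles with $(m+1)\mid N$.* Any $m+1$ equispaced nodes support a design, and Theorem 1 excludes smaller ones. The limit is $1/2$.
* *Cycles of prime length.* Every square submatrix of a Fourier matrix of prime order is invertible, by Chebotarev's theorem [13]. A vector supported on $K-1$ nodes which annihilates $K-1$ frequencies is therefore zero. So $d=K$, and the limit is $0$.
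* *Hypercubes.* On $\{\pm1\}^n$ with $n\ge3$, take the characters of degree at most two, so that $K=1+n+\binom n2$. For any design, $\sum_v a_v(1,v)(1,v)^T$ is a non-zero multiple of the identity, so $d\ge n+1$. If a Hadamard matrix of order $n+1$ exists, normalize its first column to ones and delete that column. Its rows then support a design of this size, and the limit is $(n-1)/(n+1)$.

### B. Discussion

The hypercube example shows that the bound one half is specific to the graph. The prime example shows that our upper bounds need suitably placed nodes. This is why Section III lets $N$ grow before the dynamic range does.

Our theorems use the additive noise model, and they take $M\to\infty$ before any other limit. They do not describe overload errors or low bit budgets. The constants in Corollary 2(a) are independent of $K$, whereas the lower constant in Theorem 3 is not. The exact value of $\kappa_\infty$ for a general spectrum remains open.

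## V. Numerical Evaluations

We evaluate the smallest case in closed form. Let $N=12$, $K=3$, and $(\lambda_{-1},\lambda_0,\lambda_1)=(1,t,1)$. Sample at the angles $0,\pi/2,\pi$, and take $p=(1/4,1,1/4)$.

The Lagrange polynomials are $(1\pm\cos\theta-\sin\theta)/2$ for the angles $0$ and $\pi$, and $\sin\theta$ for the angle $\pi/2$. The first two nodes cost $3(t^2+4)/8$ each, and the third costs $3$. Hence
$$\mathrm{GM}(\omega)=\tfrac34(t^2+4)^{2/3},$$
whereas PCM gives $(t+2)^2/9$. Corollary 1 shows that PCM is optimal for $1\le t\le4$, and the non-uniform design is already better at $t=11$. For $t\ge4$ we have $\kappa_{\rm wf}=4^{-1/3}t^{4/3}$. The table lists the gains over PCM.

| $t$ | This design | Limit from Theorem 1 | Unconstrained filter |
|---|---|---|---|
| 30 | 2.1 dB | 2.9 dB | 10.7 dB |
| 100 | 5.2 dB | 6.0 dB | 17.3 dB |
| 1000 | 11.7 dB | 12.5 dB | 30.5 dB |

In this example the gain appears at ordinary resolutions. Take $t=100$, $\eta=2$, and a budget of 24 bits. By (8) below, the levels $(832,24,832)$ give distortion less than $0.043$.

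With identical quantizers the distortion exceeds $0.141$, whatever the filter and the nodes. Indeed, by (7), fewer than three samples give distortion at least $1$. With three or more samples, $\sum_iM_i^2\le3\cdot2^{16}$, and the Cauchy–Schwarz inequality bounds (7) below by $(\sum_k\lambda_k)^2/\mathrm{Tr}(\mathbf J)>0.141$.

## VI. Conclusions

We studied the high-resolution gain of one graph filter followed by node selection and bit allocation, under additive quantization noise and linear recovery. On cycles, this architecture can beat optimally pre-filtered PCM by an unbounded factor. It never recovers more than half of the transform coding gain, and this fraction is sharp. For low-pass spectra on long cycles, a single split into two bands attains the optimal exponent. On general graphs with one dominant frequency, the recovered fraction is governed by the smallest signed graphical design.

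## Appendix

### A. Proofs of Lemmas 1 and 2

*Normal form.* Write $\tilde c_k=\lambda_k\xi_k$, where $\boldsymbol\xi$ is a standard Gaussian vector. The out-of-band part of $\mathbf x$ is independent of $\boldsymbol\xi$. Passing it adds noise and increases the quantization variances, so we may set $F$ to zero outside the band. The signs of $F(\mu_k)$ can be absorbed into the $\xi_k$, and samples of zero variance can be discarded.

After scaling to unit variance, sample $i$ is $\mathbf v_i^T\boldsymbol\xi$, where $\mathbf v_i$ is the unit vector proportional to $(\sqrt{p_k}\,U_{ik})_k$. With $\boldsymbol\Lambda=\mathrm{diag}(\lambda)$, the best linear recovery has distortion
$$\mathrm{Tr}(\boldsymbol\Lambda^2\mathbf J^{-1}),\qquad \mathbf J=\mathbf I+\sum_i\rho M_i^2\,\mathbf v_i\mathbf v_i^T.\tag{7}$$

Suppose that $\mathbf v_1,\dots,\mathbf v_K$ are the rows of an invertible matrix $\mathbf V$. Then these nodes and $p$ are admissible, and $\omega_i$ is the squared norm of the $i$th column of $\boldsymbol\Lambda\mathbf V^{-1}$. For $\mathbf J_0=\sum_{i\le K}\rho M_i^2\mathbf v_i\mathbf v_i^T\preceq\mathbf J$, we get
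$$\mathrm{Tr}(\boldsymbol\Lambda^2\mathbf J^{-1})\le\mathrm{Tr}(\boldsymbol\Lambda^2\mathbf J_0^{-1})=\sum_{i\le K}\frac{\omega_i}{\rho M_i^2}.\tag{8}$$

*Upper bound.* The levels stated in Lemma 1 have product at most $M$. They make the right side of (8) equal to $(1+o(1))K\,\mathrm{GM}(\omega)M^{-2/K}/\rho$.

*Lower bound.* It suffices to consider systems with distortion at most $CM^{-2/K}$, for a fixed large $C$. The positive constants below depend on neither $M$ nor the system.

By (7), the least eigenvalue of $\mathbf J$ is at least $C_1M^{2/K}$. So for large $M$ there are at least $K$ samples. Order them so that $M_1\ge M_2\ge\cdots$. Testing $\mathbf J$ on a unit vector orthogonal to $\mathbf v_1,\dots,\mathbf v_{K-1}$ gives
$$C_1M^{2/K}\le1+N\rho M_K^2.$$
Thus $M_K\ge C_2M^{1/K}$, and the budget forces $M_i\le C_2^{-K}$ for $i>K$.

It follows that $\|\mathbf J-\mathbf J_0\|$ is bounded, so $\mathbf J_0\succeq(1-o(1))\mathbf J$. In particular $\mathbf V$ is invertible. By the arithmetic–geometric mean inequality,
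$$\mathrm{Tr}(\boldsymbol\Lambda^2\mathbf J^{-1})\ge(1-o(1))\sum_{i\le K}\frac{\omega_i}{\rho M_i^2}\ge(1-o(1))\frac{K\,\mathrm{GM}(\omega)}{\rho M^{2/K}}.\tag{9}$$
This proves Lemma 1.

*Benchmarks.* For an unconstrained filter, the same argument applies with arbitrary unit vectors $\mathbf v_i$. Hadamard's inequality, used twice, gives
$$\prod_i\omega_i\ge\frac{(\det\boldsymbol\Lambda)^2}{(\det\mathbf V)^2}\ge(\det\boldsymbol\Lambda)^2,$$
with equality at $\mathbf V=\mathbf I$.

For identical quantizers, $M_i\le M^{1/K}$, so (9) holds with $\mathrm{AM}(\omega)$ in place of $\mathrm{GM}(\omega)$. Moreover, $\sum_k\lambda_k=\mathrm{Tr}(\mathbf V\boldsymbol\Lambda\mathbf V^{-1})\le\sum_i\sqrt{\omega_i}$. Hence $\mathrm{AM}(\omega)\ge\mathrm{AM}(\lambda)^2$. ∎

### B. Proof of Theorem 1

The function $\mathrm{AM}(\lambda\vee\tau)-2\tau$ is continuous, strictly decreasing, and changes sign, so $\tau$ is well defined.

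Fix distinct points $z_i$ on the circle and a filter $p$. Let $\mathbf Z=(z_i^k)_{i,k}$, so that $(\mathbf Z^{-1})_{ki}=\ell_{ik}$. The matrix
$$\mathbf T=\mathbf Z^H\mathrm{diag}(\omega)\,\mathbf Z$$
is positive definite and Toeplitz. Hadamard's inequality gives $|\det\mathbf Z|^2\le K^K$, so
$$\mathrm{GM}(\omega)\ge(\det\mathbf T)^{1/K}/K.\tag{10}$$

Since $(\mathbf T^{-1})_{kk}=\sum_i|\ell_{ik}|^2/\omega_i$, the Cauchy–Schwarz inequality and (2) give
$$\Big(\sum_k\lambda_k\sqrt{(\mathbf T^{-1})_{kk}}\Big)^2\le\Big(\sum_kp_k\Big)\sum_k\frac{\lambda_k^2}{p_k}(\mathbf T^{-1})_{kk}=K.\tag{11}$$

We next use the classical monotonicity of linear prediction errors. Let $\mathbf T_n$ be a contiguous $n\times n$ principal block of $\mathbf T$; all such blocks are equal. With $\det\mathbf T_0=1$, put
$$g_n=\sqrt{\det\mathbf T_n/\det\mathbf T_{n+1}},\qquad 0\le n\le2m .$$
By Cramer's rule, $g_n^2$ is both the first and the last diagonal entry of $\mathbf T_{n+1}^{-1}$. Passing to a principal submatrix of a positive definite matrix cannot increase a diagonal entry of the inverse. Therefore
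$$g_0\le g_1\le\dots\le g_{2m},\qquad (\mathbf T^{-1})_{kk}\ge g_{m+|k|}^2 .$$
The second inequality uses the block $\{-m,\dots,k\}$ if $k\ge0$, and the block $\{k,\dots,m\}$ if $k<0$.

Set $h_k=g_{m+|k|}/g_m\ge1$. Then
$$\frac1{\det\mathbf T}=\prod_{n=0}^{2m}g_n^2\le g_m^{2K}\prod_{k=1}^mh_k^2=\big(g_m^2\,\mathrm{GM}(h)\big)^K .$$
Also, (11) gives $Kg_m^2\,\mathrm{AM}(\lambda h)^2\le1$. Substituting both bounds into (10) yields
$$\mathrm{GM}(\omega)\ge\frac{\mathrm{AM}(\lambda h)^2}{\mathrm{GM}(h)}.\tag{12}$$

The logarithm of the right side is convex in the variables $\log h_k\ge0$. At $h_k=1\vee(\tau/\lambda_k)$, its $k$th partial derivative is $\frac1K\big((\lambda_k\vee\tau)/\tau-1\big)$. This is non-negative, and it vanishes whenever $h_k>1$. So this point is a minimizer, and the minimum is $\kappa_{\rm wf}$.

Finally, every $h\ge1$ satisfies $\mathrm{AM}(\lambda h)\ge\mathrm{AM}(\lambda)$ and $\mathrm{AM}(\lambda h)\ge\mathrm{GM}(\lambda)\mathrm{GM}(h)$. Multiplying these inequalities gives $\kappa_{\rm wf}\ge\mathrm{AM}(\lambda)\mathrm{GM}(\lambda)$. ∎

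### C. Proof of Theorem 2

*Lagrange coefficients.* For distinct points on the circle, write
$$\Pi(z)=\prod_i(z-z_i)=\sum_{l=0}^K\beta_lz^l,\qquad \Pi_l(z)=\sum_{r\le l}\beta_rz^r.$$
The coefficient of $z^l$ in $\Pi(z)/(z-z_i)$ is $-z_i^{-l-1}\Pi_l(z_i)$. Since $\ell_i(z)=(z_i/z)^m\,\Pi(z)/\big((z-z_i)\Pi'(z_i)\big)$, we obtain
$$|\ell_{ik}|=\frac{|\Pi_{m+k}(z_i)|}{|\Pi'(z_i)|}.\tag{13}$$

*The pattern (4).* Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi)$, and define
$$s=1-\varepsilon^2,\qquad R(\theta)=\frac{s}{|1-\varepsilon e^{jq\theta}|^2},\qquad u=1-\nu+\nu R .$$
The Poisson kernel $R$ has mean one. The function $B(z)=z^{K-q}(z^q-\varepsilon)/(1-\varepsilon z^q)$ has modulus one on the circle, and its phase has derivative $K-q+qR=Ku>0$. Hence (4) has $K$ distinct solutions $z_i=e^{j\theta_i}$, and
$$\Pi(z)=(1-\varepsilon z^q)(B(z)-\zeta)=z^K-\varepsilon z^{K-q}+\zeta\varepsilon z^q-\zeta .$$

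It follows that $|\Pi'(z_i)|=|1-\varepsilon z_i^q|\,Ku(\theta_i)$. The partial sum $\Pi_{m+k}(z_i)$ equals $-\zeta(1-\varepsilon z_i^q)$ for inner $k$. It equals $-\zeta$ or $-z_i^K$ for outer $k$. By (13),
$$|\ell_{ik}|^2=\frac1{K^2u(\theta_i)^2}\times\begin{cases}1,&k\text{ inner},\\ R(\theta_i)/s,&k\text{ outer}.\end{cases}$$

*The filter.* Scale $\lambda$ so that $\mathrm{AM}(\lambda)=1$. For parameters $a_1,a_2>0$, set $p_k=(1-b)\lambda_k/a_1$ on the inner band and $p_k=b\lambda_k/(sa_2)$ on the outer band. Then (2) becomes
$$\omega_i=\Big(\frac{(1-b)^2}{a_1}+\frac{b^2}{sa_2}\Big)\frac{a_1+a_2R(\theta_i)}{u(\theta_i)^2}.$$

*Averaging over $\zeta$.* This step is an elementary case of Aleksandrov's averaging formula [14]. As $\arg\zeta$ runs over $[0,2\pi)$, the angles $\theta_i$ together sweep the circle once, with $d(\arg\zeta)=Ku\,d\theta$. So for continuous $\psi$, the average of $\frac1K\sum_i\psi(\theta_i)$ over $\zeta$ is $\langle u\psi\rangle$. Some $\zeta$ therefore satisfies
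$$\log\mathrm{GM}(\omega)\le\log\Big(\frac{(1-b)^2}{a_1}+\frac{b^2}{sa_2}\Big)+\Big\langle u\log\frac{a_1+a_2R}{u^2}\Big\rangle.\tag{14}$$

*Part (a).* Choose
$$a_1=1-\nu,\qquad a_2=\nu,\qquad s=\Big(\frac{b(1-\nu)}{\nu(1-b)}\Big)^2 .$$
Here $0<s\le1$ because $b\le\nu$. The first term of (14) is $2\log\frac{1-b}{1-\nu}$, and the second is $-\langle u\log u\rangle$.

Poisson's formula for the harmonic function $\log|1-\varepsilon z|$ at $z=\varepsilon$ gives $\langle R\log|1-\varepsilon e^{jq\theta}|\rangle=\log s$. Hence $\langle R\log R\rangle=-\log s$. Since $u\ge1-\nu$ and $u\ge\nu R$,
$$u\log u\ge(1-\nu)\log(1-\nu)+\nu R\log(\nu R).$$
Thus $-\langle u\log u\rangle\le H(\nu)+\nu\log s$. The right side of (14) is then at most $H(\nu)-2\,\mathrm{KL}(\nu\|b)$.

*Part (b).* Choose $a_1=1-b$ and $a_2=b/s$, so that the first term of (14) vanishes. Write $R=1+X$. As $\varepsilon\to0$, we have $X=O(\varepsilon)$ uniformly, $\langle X\rangle=0$, and $\langle X^2\rangle=2\varepsilon^2+O(\varepsilon^4)$. Also $u=1+\nu X$ and $a_1+a_2R=1+bX+b\varepsilon^2+O(\varepsilon^3)$. Therefore
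$$\langle u\log(a_1+a_2R)\rangle=(b-b^2+2\nu b)\varepsilon^2+O(\varepsilon^3),\qquad\langle u\log u\rangle=\nu^2\varepsilon^2+O(\varepsilon^3).$$
The right side of (14) equals $\big(b(1-b)-2\nu(\nu-b)\big)\varepsilon^2+O(\varepsilon^3)$. This is negative for small $\varepsilon>0$. ∎

### D. Proof of Corollary 2

We first simplify (5). Since $\nu<1/2$, we have $e^{H(\nu)}\le2$ and $(1-\nu)^{-2(1-\nu)}\le2$. Thus $\kappa_\infty\le4\,\mathrm{AM}(\lambda)^2(b/\nu)^{2\nu}$ when $b\le\nu$. The same bound holds when $b>\nu$, because $\kappa_\infty\le\mathrm{AM}(\lambda)^2$.

For a low-pass spectrum, $b/\nu\le2\lambda_{m-q+1}/\mathrm{AM}(\lambda)$. Hence
$$\kappa_\infty\le8\,\mathrm{AM}(\lambda)^{2-2\nu}\,\lambda_{m-q+1}^{2\nu},\qquad1\le q\le m.\tag{15}$$

*Part (a).* Here $\lambda_{\rm out}=b\,\mathrm{AM}(\lambda)/(2\nu)$. If $b\ge\nu$, then $\lambda_{\rm out}\ge\mathrm{AM}(\lambda)/2$, so $\kappa_\infty=\kappa_{\rm wf}=\mathrm{AM}(\lambda)^2$.

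If $b<\nu$, put
$$\tau=\frac{(1-b)\mathrm{AM}(\lambda)}{2(1-\nu)}=\frac{(1-2\nu)\lambda_{\rm in}}{2(1-\nu)}.$$
Then $\lambda_{\rm out}\le\tau\le\lambda_{\rm in}$ and $\mathrm{AM}(\lambda\vee\tau)=(1-2\nu)\lambda_{\rm in}+2\nu\tau=2\tau$. Therefore
$$\kappa_{\rm wf}=4\tau^2(\lambda_{\rm out}/\tau)^{2\nu}=\mathrm{AM}(\lambda)^2e^{-2\mathrm{KL}(\nu\|b)},$$
and (5) gives $\kappa_\infty\le2\kappa_{\rm wf}$.

The last claim of part (a) follows from (15), since $\mathrm{AM}(\lambda)\le\lambda_{\rm in}$ and $\mathrm{GM}(\lambda)=\lambda_{\rm in}^{1-2\nu}\lambda_{\rm out}^{2\nu}$.

*Part (b).* We have $\mathrm{GM}(\lambda)=((m+1)!)^{-2\gamma/K}=O(m^{-\gamma})$, while $m^\gamma\mathrm{AM}(\lambda)\to\infty$ for $\gamma\ge1$. So $\mathrm{AM}(\lambda)/\mathrm{GM}(\lambda)\to\infty$.

Fix $0<\delta<1$ and take $q=\lfloor(1-\delta)m\rfloor$. Then $\lambda_{m-q+1}\le\delta^{-\gamma}\lambda_m\le\delta^{-\gamma}\mathrm{GM}(\lambda)$. By (15), $f_\infty\ge\nu-o(1)$, and $\nu\to(1-\delta)/2$. Letting $\delta\to0$ and applying Theorem 1 completes the proof. ∎

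### E. Proof of Theorem 3

The upper bound follows from (15) and $\kappa_\infty\le\mathrm{AM}(\lambda)^2\le\lambda_0^2$.

For the lower bound, fix any $K$ distinct points and any filter, and use the notation of (13). Put $G_i=\sqrt{\omega_i}\,|\Pi'(z_i)|$. The Cauchy–Schwarz inequality in (2) gives
$$G_i\ge\sum_k\lambda_k|\Pi_{m+k}(z_i)| .$$
Since $|\beta_l|\le|\Pi_l(z_i)|+|\Pi_{l-1}(z_i)|$ and the spectrum is low-pass,
$$G_i\ge\lambda_0|\Pi_m(z_i)|,\qquad G_i\ge\lambda_{m-l+1}|\beta_l|\quad(1\le l\le m).\tag{16}$$

Let $r_1,\dots,r_q$ be the zeros of $\Pi_m$ in $|z|\le2$, with multiplicity, so that $0\le q\le m$. Set $A(z)=\prod_{n\le q}(z-r_n)$. Because $|\Pi_m(0)|=|\beta_0|=1$, the modulus $|\Pi_m(z)|$ is the product of $|1-z/r|$ over all zeros $r$. On the unit circle this factor is at least $|z-r|/2$ if $|r|\le2$, and at least $1/2$ otherwise. Hence
$$G_i\ge2^{-m}\lambda_0|A(z_i)|.\tag{17}$$

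If $q\ge1$, expand $1/A(z)=\sum_{l\ge q}\chi_lz^{-l}$ at infinity. Each $\chi_l$ is a sum of $\binom{l-1}{q-1}$ monomials of degree $l-q$ in the $r_n$, so $|\chi_l|\le2^{2l-1-q}$.

The constant term of the polynomial $\Pi_m/A$ is $\sum_{l=q}^m\beta_l\chi_l$. Its modulus is $1/|A(0)|\ge2^{-q}$. Since $\sum_{l=1}^m2^{2l-1}<4^m$, some $l\in\{q,\dots,m\}$ has $|\beta_l|\ge4^{-m}$. By (16),
$$G_i\ge4^{-m}\lambda_{m-q+1}.\tag{18}$$

Define a $K\times K$ matrix with columns indexed by $0\le l<K$:
$$Y_{il}=\begin{cases}4^{-m}\lambda_{m-q+1}\,z_i^l,&l<q,\\ 2^{-m}\lambda_0\,z_i^{l-q}A(z_i),&l\ge q.\end{cases}$$
By (17) and (18), $|Y_{il}|\le G_i$. Let $\Delta=\prod_{i<i'}|z_i-z_{i'}|$. Then $\Delta=|\det\mathbf Z|\le K^{K/2}$ and $\prod_i|\Pi'(z_i)|=\Delta^2$.

Up to their scalar factors, the columns of $\mathbf Y$ are values of monic polynomials of degrees $0,\dots,K-1$. The Vandermonde formula and Hadamard's inequality therefore give
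$$2^{-m(K+q)}\lambda_0^{K-q}\lambda_{m-q+1}^q\,\Delta=|\det\mathbf Y|\le K^{K/2}\prod_iG_i\le K^K\Delta\prod_i\sqrt{\omega_i}.$$
Here $\lambda_{m-q+1}^q$ is read as $1$ when $q=0$. Dividing by $\Delta$, raising to the power $2/K$, and using $q<K/2$ yields $\mathrm{GM}(\omega)\ge8^{-m}K^{-2}\Theta$. ∎

### F. Proof of Proposition 1

Let $t\ge1$. For an admissible pair, the Cauchy–Schwarz inequality in (1) and the identity $\sum_kU_{ik}\phi_i(k)=1$ give
$$\sqrt{\omega_i}\ge\sum_k\lambda_k|U_{ik}\phi_i(k)|\ge\max\{1,\ t\,|U_{i1}\phi_i(1)|\}.$$
The numbers $\phi_i(1)$, $i\in\mathcal S$, form a signed design, so at least $d$ of them are non-zero. All $U_{i1}$ are non-zero, being proportional to the square roots of the degrees. There are finitely many sets $\mathcal S$, so $\mathrm{GM}(\omega)\ge Ct^{2d/K}$ with $C>0$ independent of $\mathcal S$, $p$, and $t$.

Conversely, take a design $\mathbf a$ with $d$ non-zero entries. The rows of $\mathbf U_K$ on its support are independent, since a dependence could be used to remove a node. Extend them to $K$ independent rows, indexed by $\mathcal S$. By uniqueness of the expansion in this basis, $\phi_i(1)=a_i$ for $i\in\mathcal S$.

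With $p=(1,\dots,1)$, the $d$ nodes in the support have cost $O(t^2)$, and the others have cost $O(1)$. Hence $\kappa=O(t^{2d/K})$. The limit of $f$ follows from $\log\mathrm{AM}(\lambda)=\log t+O(1)$ and $\mathrm{GM}(\lambda)=t^{1/K}$. ∎

## References

[1] P. Li, N. Shlezinger, H. Zhang, B. Wang, and Y. C. Eldar, "Task-based graph signal compression," arXiv:2110.12387, 2021.

[2] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, vol. 67, no. 20, 2019.

[3] Y. H. Kim and A. Ortega, "Toward optimal rate allocation to sampling sets for bandlimited graph signals," *IEEE Signal Process. Lett.*, vol. 26, no. 9, 2019.

[4] N. S. Jayant and P. Noll, *Digital Coding of Waveforms*. Prentice-Hall, 1984.

[5] J. Tuqan and P. P. Vaidyanathan, "Statistically optimum pre- and postfiltering in quantization," *IEEE Trans. Circuits Syst. II*, vol. 44, 1997.

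[6] J. J. Y. Huang and P. M. Schultheiss, "Block quantization of correlated Gaussian random variables," *IEEE Trans. Commun. Syst.*, vol. 11, 1963.

[7] S. Maymon and A. V. Oppenheim, "Quantization and compensation in sampled interleaved multichannel systems," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[8] E. Mohammadi and F. Marvasti, "Sampling and distortion tradeoffs for bandlimited periodic signals," arXiv:1405.3980, 2014.

[9] A. Kipnis, Y. C. Eldar, and A. J. Goldsmith, "Fundamental distortion limits of analog-to-digital compression," arXiv:1601.06421, 2016.

[10] S. Steinerberger, "Generalized designs on graphs: Sampling, spectra, symmetries," *J. Graph Theory*, vol. 93, 2020.

[11] C. Babecki and R. R. Thomas, "Graphical designs and Gale duality," *Math. Program.*, vol. 200, 2023.

[12] W. B. Jones, O. Njåstad, and W. J. Thron, "Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle," *Bull. London Math. Soc.*, vol. 21, 1989.

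[13] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[14] B. Simon, *Orthogonal Polynomials on the Unit Circle*. American Mathematical Society, 2005.
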